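# THE BEST TRANSFORM FOR DIMENSIONALITY REDUCTION WITH STRUCTURALLY RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Structurally Random Matrix (SRM) flips the signs of a $d$-dimensional vector at random, applies a fixed orthonormal transform $F$, and keeps about $M$ random coefficients. The transform is customarily the FFT, the DCT or the WHT. This paper asks which $F$ is best. For $N$ points, $d\le N\le e^d$, and distortion $\epsilon$, we show that the smallest dimension achievable with any $F$ has order
$$\min\Big\{d,\ \frac{\log N}{\epsilon^2}+\frac{\log N}{\epsilon}\min\Big(\frac{\log N}{\log d},\ \log\frac{ed}{\log N}\Big)\Big\}.$$
Thus no transform reaches the Johnson-Lindenstrauss dimension for all parameters. When $\log N\le d^{1/6}$, the optimum is attained by the Paley-Hadamard transform, which is explicit and costs $\mathcal O(d\log d)$. For polynomially many points it needs only $\mathcal O(\epsilon^{-2}\log N)$ dimensions, whereas the three customary transforms need $\epsilon^{-2}\log^2N$ at the same confidence. Randomly sampled rows of this transform also form a restricted isometry at the Gaussian rate for sparsity up to $d^{1/4}$.

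***Index Terms***— Johnson-Lindenstrauss, dimensionality reduction, lower bounds, Paley matrix, restricted isometry.

## 1. INTRODUCTION

A linear map $\Phi$ *embeds* a set $\mathcal P\subset\mathbb R^d$ if
$$(1-\epsilon)\|x-x'\|^2\le\|\Phi x-\Phi x'\|^2\le(1+\epsilon)\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal P.$$
By the Johnson-Lindenstrauss (JL) lemma [2], a dense random projection with $\mathcal O(\epsilon^{-2}\log N)$ rows embeds any given $N$ points. Such a projection is expensive to store and apply. Do *et al.* [1] studied a cheaper substitute, the SRM
$$\Phi=\sqrt{d/M}\,DFR,\tag{1}$$
whose factors are as follows.

- $R$ is a diagonal matrix of independent uniform signs.
- $F$ is a fixed $d\times d$ orthonormal matrix.
- $D$ retains each coordinate independently with probability $M/d$.

They proved that for $N\ge d$, $M=\mathcal O(\epsilon^{-2}\log^3N)$ suffices with probability $1-1/N$, provided $F$ is *flat*, meaning that its entries are $\mathcal O(d^{-1/2})$. Their analysis treats all flat transforms alike. Yet $F$ is the one factor in (1) left to the designer. How much can be gained by choosing it well, and can some choice match a dense projection?

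This paper answers both questions. Put
$$p=\log N,\qquad L=\log d,\qquad \Lambda=\min\{p/L,\ \log(ed/p)\},$$
$$M_*=\min\{d,\ \epsilon^{-2}p+\epsilon^{-1}p\Lambda\}.\tag{2}$$
Every $F$, whether or not it is flat or fast, needs $M$ of order at least $M_*$ (Theorem 3.1). The Paley-Hadamard transform attains this order for $p\le d^{1/6}$ (Theorem 3.2), and a non-explicit transform attains it in the remaining range (Theorem 3.3).

A well-chosen SRM therefore has the JL dimension when $N$ is polynomial in $d$, and also when $\epsilon\le1/\log d$. On the other hand, for fixed $\epsilon$ and $\log^2d\le\log N\le\sqrt d$, every SRM loses a factor of order at least $\log d$.

## 2. BACKGROUND

The preconditioner $FR$ goes back to N. Ailon and B. Chazelle [3]. The bound of [1] has since been improved in two ways. First, a sharper variance estimate gives $M=\mathcal O(\epsilon^{-2}\log^2N)$ for every flat $F$; see M. Cohen *et al.* [4] for a bound of this type. Second, F. Krahmer and R. Ward [5] showed that random signs turn the Restricted Isometry Property (RIP) of order $\mathcal O(\log N)$ into an embedding.

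Improving on I. Haviv and O. Regev [6], W. Burstein *et al.* [7] recently proved that, at fixed distortion, $\mathcal O(k\log k\log(ed/k))$ random rows of a unitary matrix with entries of equal modulus have RIP of order $k$. This gives $M=\mathcal O(p\log p\log(ed/p))$ in (1) for fixed $\epsilon$. The factor $\log k$ is necessary for the WHT [8], so no RIP argument based on flatness alone can remove it.

The optimal dimension is known for fast constructions with additional random stages, both for embeddings [9, 10, 11] and for RIP [12]. Here the architecture (1) is kept and only its deterministic factor varies. We know of no earlier lower bound beyond the JL dimension that holds for every $F$.

Our arguments borrow several ideas.

- The lower bound uses a geometric form of the pigeonhole argument of Kővári, Sós and Turán [13].
- Moments of Legendre-symbol sums were computed by Davenport and Erdős [14]. The small bias of these symbols [15] was used by A. Bandeira *et al.* [16] to derandomize RIP matrices, with a different construction and extra logarithmic factors in the number of rows.
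- Separating the large entries of a vector from its small ones is as in [5], and the use of Talagrand's inequality is as in [9].
- In Proposition 3.4, a single descent potential pays for approximations at all amplitude levels. This device is taken from [7]. What we add is a count in which moment bounds cancel the logarithmic cost of describing the approximations.

Weak moment assumptions were already known to give sparse recovery at the Gaussian rate [17], but by a one-sided argument that does not give RIP.

## 3. THEORETICAL ANALYSIS

Logarithms are natural, and $C,c$ are positive absolute constants that may change between occurrences. We assume that $d$ exceeds an absolute constant, $d\le N\le e^d$, and $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. Always $M\le d$. If a sufficient condition asks for more, take $M=d$, which makes $\Phi$ an isometry.

Write $A=\sqrt d\,F$, with rows $a_i$. Let $\theta=M/d$ and let $\Omega$ be the set of retained rows, so that
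$$\|\Phi w\|^2=\frac1M\sum_{i\in\Omega}|(ARw)_i|^2.$$

**Theorem 3.1.** *Let $F$ be any real or complex unitary matrix. If $\Phi$ embeds each set of at most $N$ points with probability at least $2/3$, then $M\ge cM_*$.*

*Proof.* We may assume $M<d/20$. The first term of (2) follows from a known result [18]: if $B:\mathbb R^d\to\mathbb R^m$ is linear, $m<d/2$, and $w$ is uniform on the unit sphere, then
$$P\big(|\|Bw\|^2-1|>\epsilon\big)\ge e^{-C(m\epsilon^2+1)}.$$
With probability at least $1/2$ we have $|\Omega|\le2M$, and then $\Phi$ has at most $4M$ real rows. The origin together with $N-1$ independent uniform unit vectors is thus embedded with probability at most
$$\tfrac12+\exp\big(-(N-1)e^{-C(4M\epsilon^2+1)}\big).$$
This forces
$$M\ge c\epsilon^{-2}p\ge4p.\tag{3}$$
If $\Lambda<20$, we are done. Otherwise put $t=\lfloor\Lambda/10\rfloor$ and $k=\lfloor p/2\rfloor$. Then $9^t\le(ed/p)^{1/4}\le2d/p$, so $9^tk\le d$. The next proposition shows that any $t$ rows respond strongly to a common sparse vector.

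**Proposition 3.1.** *If $9^tk\le d$, then for every set $T$ of $t$ rows there is a real $k$-sparse unit vector $z_T$ with $\sum_{i\in T}|(Az_T)_i|^2\ge kt/8$.*

*Proof.* Regard the columns of $A$, restricted to $T$, as vectors $b_j\in\mathbb R^{2t}$. Their total energy $\sum_j\|b_j\|^2$ is $td$. Call $b_j$ heavy if $\|b_j\|^2\ge t/2$. The heavy columns have energy at least $td/2$.

The unit sphere of $\mathbb R^{2t}$ has a $1$-net of size at most $9^t$. Assign each heavy $b_j$ to a net point $u$ with $\langle b_j,u\rangle\ge\|b_j\|/2$. Some $u$ receives energy at least $td/(2\cdot9^t)\ge kt/2$. Let $S$ index $k$ of its columns, or all of them if there are fewer. In either case $S$ carries energy at least $kt/2$. Take $z_T$ proportional to $(\langle b_j,u\rangle)_{j\in S}$. Then
$$\Big\|\sum_j(z_T)_jb_j\Big\|^2\ge\sum_{j\in S}\langle b_j,u\rangle^2\ge kt/8.\qquad\square$$

Let $\mathcal P$ consist of the origin and all coordinatewise sign changes of all the $z_T$. Its size is at most $1+d^t2^k\le N$.

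We now compare $\Omega$ with a slightly larger sample. Put $s=\sqrt M/10$, and form $\Omega'$ by adding each index outside $\Omega$ independently with probability $s/(d-M)$. Then $\Omega'$ is a Bernoulli sample of rate $(M+s)/d$. The relative entropy of its law with respect to that of $\Omega$ is at most
$$d\,\frac{(s/d)^2}{\theta(1-\theta)}\le\frac{2s^2}M.$$
By Pinsker's inequality, the two laws are within $1/10$ in total variation.

The size of $\Omega'\setminus\Omega$ is binomial with mean $s$. Since $\Lambda^2\le p$, (3) gives $s\ge\max(2t,40)$. By Chebyshev's inequality, $|\Omega'\setminus\Omega|\ge t$ with probability at least $9/10$.

Use the same $R$ and the same normalization for both samples. With probability at least
$$1-\tfrac13-\big(\tfrac13+\tfrac1{10}\big)-\tfrac1{10}>0,$$
both maps embed $\mathcal P$ and $\Omega'\setminus\Omega$ contains a $t$-set $T$. The unit vector $Rz_T$ lies in $\mathcal P$, and the squared norms of its two images differ by at least $kt/(8M)$. Hence $kt/(8M)\le2\epsilon$, that is, $M\ge c\epsilon^{-1}p\Lambda$. Together with (3), this proves the theorem. $\square$

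We turn to the transform that meets this bound. Let $d=q+1$, where $q\equiv3\pmod4$ is prime. Other lengths are padded with zeros, which at most doubles $d$. Let $\chi$ be the Legendre symbol modulo $q$. Index rows and columns by $\mathbb F_q\cup\{\infty\}$, put ones on the diagonal, and for distinct $i,j\in\mathbb F_q$ set
$$A_{ij}=\chi(i-j),\qquad A_{\infty j}=1,\qquad A_{i\infty}=-1.$$
This is Paley's Hadamard matrix [19], so $F=A/\sqrt d$ is flat and orthonormal. Applying it takes one cyclic convolution, and hence $\mathcal O(d\log d)$ operations.

**Theorem 3.2.** *Let $F$ be the Paley transform, let $p\le d^{1/6}$, and let $\mathcal P$ be any set of $N$ points.*

*(i) If $M\ge C(\epsilon^{-2}p+\epsilon^{-1}p^2/L)$, then $\Phi$ embeds $\mathcal P$ with probability at least $1-1/N$.*

*(ii) If $M\ge C(\epsilon^{-2}p+\epsilon^{-1}pL)$, then $\Phi$ embeds $\mathcal P$ with probability at least $1-1/d$.*

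*Proof.* It suffices to control $\|\Phi w\|^2$ for fewer than $N^2$ unit vectors $w$. Define
$$|y|_r=\Big(\frac1d\sum_i|y_i|^r\Big)^{1/r},\qquad |y|_\psi=\inf\Big\{s>0:\frac1d\sum_ie^{y_i^2/s^2}\le2\Big\},$$
$$K_k=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt k\},\qquad W=\{v:\|v\|\le1,\ \|v\|_\infty\le p^{-1/2}\}.$$
Recall that $|y|_r\le C\sqrt r\,|y|_\psi$. Jensen's inequality gives $|y|_\psi^2\le s^2d^{-1}\sum_ie^{y_i^2/s^2}$ for every $s>0$. Suppose the even moments of each coordinate of a random vector $Y$ are dominated by those of $\mathcal N(0,\sigma^2)$, as holds for random sign sums of variance at most $\sigma^2$. Taking $s=2\sigma$ then gives
$$E|Y|_\psi\le3\sigma.\tag{4}$$

We use Bernstein's inequality [20] in the following form. If a fixed $f\in\mathbb R^d$ satisfies $|f|_r^r\le(Cr)^rb^{r-2}$ for all integers $r\ge2$, then with probability at least $1-2e^{-\lambda}$,
$$\Big|\frac1M\sum_{i\in\Omega}f_i-\frac1d\sum_if_i\Big|\le C\Big(\sqrt{\frac\lambda M}+\frac{b\lambda}M\Big).\tag{5}$$

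The first proposition reduces the effect of the random signs to the set $K_p$. It holds for any real $A$.

**Proposition 3.2.** *For any seminorm $\nu$ and unit vector $w$, with probability at least $1-N^{-4}$,*
$$\nu(ARw)\le2\sup_{v\in W}E\,\nu(ARv)+8\sup_{v\in K_p}\nu(Av).$$

*Proof.* Denote the last supremum by $S$. Write $w=w'+w''$, where $w'$ holds the entries exceeding $p^{-1/2}$ in magnitude. Then $Rw'\in K_p$ and $w''\in W$.

For a unit vector $u$, the entrywise product $\sqrt p\,u\circ w''$ belongs to $K_p$. So $\nu(ARw'')$ is a convex function of the signs with Lipschitz constant at most $S/\sqrt p$. By Talagrand's inequality [21], such a function exceeds its median by $s$ times its Lipschitz constant with probability at most $4e^{-s^2/8}$. Take $s=7\sqrt p$, and bound the median by twice the mean. $\square$

The next proposition is the only place where arithmetic is used.

**Proposition 3.3.** *For the Paley matrix, every $v\in K_k$ and every integer $r\ge1$,*
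$$|Av|_{2r}^{2r}\le r^r+4rk^r/\sqrt d.\tag{6}$$

*Proof.* Let $J$ be a nonempty set of columns of even size, and let $J'=J\setminus\{\infty\}$. For $i\in\mathbb F_q\setminus J'$, the product $\prod_{j\in J}A_{ij}$ equals $\chi(\prod_{j\in J'}(i-j))$ up to a sign independent of $i$. Weil's bound [22] states that the sum of the latter over $i\in\mathbb F_q$ has magnitude at most $(|J'|-1)\sqrt q$. Adding the other $|J'|+1$ rows gives
$$\Big|\frac1d\sum_i\prod_{j\in J}A_{ij}\Big|\le\frac{2|J|}{\sqrt d}.$$
Expand $|Av|_{2r}^{2r}$ over $2r$-tuples of columns. Tuples in which every column occurs an even number of times contribute $E(\sum_j\pm v_j)^{2r}\le(2r-1)!!\le r^r$. The others contribute at most $4r\|v\|_1^{2r}/\sqrt d$. $\square$

To prove (i), put $b=p/L\ge1$. For $r\ge2$,
$$p^r/\sqrt d\le b^{r-2}L^{r-2}e^{-L/6}\le(6rb)^{r-2}.$$
Consider the norm
$$\nu(y)=\sup_{r\ge2}\ r^{-1/2}\,b^{-(r-2)/(2r)}\,|y|_{2r},$$
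where $r$ runs over integers. By (6), $\nu(Av)\le C$ on $K_p$. By (4), $E\nu(ARv)\le C$ on $W$. Proposition 3.2 therefore gives, with probability at least $1-N^{-4}$,
$$|ARw|_{2r}^{2r}\le(Cr)^rb^{r-2}\quad\text{for all }r\ge2.\tag{7}$$
Condition on such an $R$ and apply (5) with $f_i=(ARw)_i^2$ and $\lambda=4p$. We obtain
$$\big|\|\Phi w\|^2-1\big|\le C\big(\sqrt{p/M}+p^2/(LM)\big)\le\epsilon,$$
with total failure probability at most $3N^{-4}$. A union bound proves (i).

Part (ii) requires one event on which the large sampled coefficients of all vectors of $K_p$ are controlled.

**Proposition 3.4.** *Let $A$ have entries in $[-1,1]$, let $1\le k\le d$ and $r\in\{2,3\}$, and suppose $|Av|_{2r}^{2r}\le40$ on $K_k$. Let $0<\alpha\le1/2$ and $\tau\ge16$. With probability at least $1-d^{-2}$, every $v\in K_k$ satisfies*
$$\sum_{i\in\Omega:\ (Av)_i^2>\tau}(Av)_i^2\le C\big(kL/\alpha+M\tau^{1+\alpha-r}\big).\tag{8}$$

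*Proof.* *Step 1: a potential.* Let $s=1+1/L$. The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$ [23], and $\|z\|_s\le\|z\|_1\le e\|z\|_s$. Hence
$$\Psi(z)=\tfrac12e^2L\|z\|_s^2$$
is $1$-strongly convex with respect to $\|\cdot\|_1$, and is at most $4kL$ on $K_k$. Define
$$\Psi^*(\xi)=\max_{z\in K_k}\{\langle\xi,z\rangle-\Psi(z)\},$$
and let $z(\xi)$ be the unique maximizer. At any $z\in K_k$ the objective is at most $\Psi^*(\xi)-\frac12\|z-z(\xi)\|_1^2$. It follows that
$$\Psi^*(\xi+\eta)\le\Psi^*(\xi)+\langle\eta,z(\xi)\rangle+\tfrac12\|\eta\|_\infty^2.\tag{9}$$
For $v\in K_k$, the potential $G(\xi)=\Psi^*(\xi)+\Psi(v)-\langle\xi,v\rangle$ is nonnegative, and $G(0)\le4kL$.

*Step 2: approximation on the sample.* Let $J=\lfloor\log_2\sqrt k\rfloor$. Start at $\xi=0$ and run stages $j=J,J-1,\dots,1$. In stage $j$, as long as some $i\in\Omega$ has
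$$|\langle a_i,v-z(\xi)\rangle|>2^j,$$
add $\pm2^ja_i$ to $\xi$, using the sign of this inner product. By (9), each such step lowers $G$ by at least $4^j/2$. The numbers $n_j$ of steps thus satisfy $\sum_j4^jn_j\le8kL$.

At the end of stage $j$ we have $\xi=2^jA^Tm_j$, where $m_j\in\mathbb Z^d$ is supported in $\Omega$ and $\|m_j\|_1\le\sum_{l\ge j}2^{l-j}n_l$. Consequently
$$\sum_j4^j\|m_j\|_1\le16kL.\tag{10}$$
For $m\in\mathbb Z^d$ define the deterministic set
$$B_j(m)=\{i:|\langle a_i,z(2^jA^Tm)\rangle|>2^j\}.$$
Every $i\in\Omega$ with $|(Av)_i|>2^{j+1}$ belongs to $B_j(m_j)$. Since $z(\cdot)\in K_k$, Markov's inequality gives $|B_j(m)|\le40d\,4^{-jr}$.

*Step 3: counting.* Fix $j$ and an integer $n\ge0$, and put
$$\kappa=4^j,\qquad t=\big\lceil rn/\alpha+40e^6M\kappa^{\alpha-r}+4L\big\rceil.$$
For a fixed $m$, the probability that $\Omega$ contains $\operatorname{supp}m$ and $t$ further elements of $B_j(m)$ is at most
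$$\theta^{|\operatorname{supp}m|}\big(40eM\kappa^{-r}/t\big)^t\le\theta^{|\operatorname{supp}m|}e^{-5t}\kappa^{-\alpha t}.$$
With $x=\kappa^{-r}\le1/2$, a generating function gives
$$\sum_{\|m\|_1=n}\theta^{|\operatorname{supp}m|}\le x^{-n}\Big(1+\frac{2\theta x}{1-x}\Big)^d\le\kappa^{rn}e^{4Mx}\le\kappa^{\alpha t}e^{4t}.$$
The powers of $\kappa$ cancel. The event therefore occurs for some $m$ with $\|m\|_1=n$ with probability at most $e^{-t}\le e^{-n}d^{-4}$. Summing over $n$ and $j$, we find that with probability at least $1-d^{-2}$, for all $1\le j\le J$ and all $m$ supported in $\Omega$,
$$|\Omega\cap B_j(m)|\le C\big(\|m\|_1/\alpha+M4^{j(\alpha-r)}+L\big).\tag{11}$$

*Step 4: summation.* Let $j_0\ge1$ be the largest integer with $4^{j_0+1}\le\tau$. Since $|(Av)_i|\le\sqrt k$, each index in (8) has $2^{j+1}<|(Av)_i|\le2^{j+2}$ for some $j_0\le j\le J$. The left side of (8) is thus at most
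$$16\sum_{j=j_0}^J4^j\,|\Omega\cap B_j(m_j)|.$$
Insert (11). Its first term is summed by (10). The other two give geometric series bounded by $CM\tau^{1+\alpha-r}$ and $CkL$. $\square$

The last proposition shows that only the largest sampled coefficients can spoil the Gaussian rate. Let $[y]_\lambda$ be the largest Euclidean norm of the restriction of $y$ to at most $\lceil\lambda\rceil$ indices of $\Omega$. For fixed $\Omega$ this is a seminorm.

**Proposition 3.5.** *Let $y$ be fixed, with $|y|_2=1$ and $|y|_4\le C$, and let $1\le\lambda\le M$. With probability at least $1-3e^{-\lambda}$,*
$$\Big|\frac1M\sum_{i\in\Omega}y_i^2-1\Big|\le C\Big(\sqrt{\frac\lambda M}+\frac{[y]_\lambda^2}M\Big).$$

*Proof.* Put $b=\sqrt{M/\lambda}$. By (5), the sampling error for $f_i=y_i^2\mathbf 1\{y_i^2\le b\}$ is at most $C\sqrt{\lambda/M}$. The indices with $y_i^2>b$ contribute at most $|y|_4^4/b\le C\sqrt{\lambda/M}$ to $|y|_2^2$.

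The number of such indices in $\Omega$ is binomial with mean at most $M|y|_4^4/b^2\le C\lambda$. By Chernoff's bound it is at most $C\lambda$, with a larger constant, except with probability $e^{-\lambda}$. In that case their squares sum to at most $C[y]_\lambda^2$. $\square$

To prove (ii), put $\lambda=4p$ and $\tau=\sqrt{M/p}$. By (6), Proposition 3.4 applies with $k=p$, $r=3$ and $\alpha=1/2$. Together with Chernoff's bound, it shows that except with probability $d^{-2}+N^{-4}$ we have $|\Omega|\le4M$ and
$$\sup_{v\in K_p}[Av]_\lambda^2\le\lceil\lambda\rceil\tau+C(pL+M/\tau)\le C\big(pL+\sqrt{pM}\big).$$
For such an $\Omega$ and any $v\in W$,
$$E_R[ARv]_\lambda^2\le\lceil\lambda\rceil\tau+\tau^{-1}\sum_{i\in\Omega}E_R(ARv)_i^4\le C\sqrt{pM}.$$
Proposition 3.2, applied conditionally on $\Omega$, gives $[ARw]_\lambda^2\le C(pL+\sqrt{pM})$ except with probability $N^{-4}$.

By (7) with $r=2$, also $|ARw|_4\le C$ except with probability $N^{-4}$. Apply Proposition 3.5 conditionally on such an $R$. On the intersection of these events,
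$$\big|\|\Phi w\|^2-1\big|\le C\big(\sqrt{p/M}+pL/M\big)\le\epsilon.$$
The failure probability over all $w$ is at most $d^{-2}+N^{-4}+5N^{-2}\le1/d$. $\square$

For $p\le d^{1/6}$ we have $\log(ed/p)\ge5L/6$, so Theorem 3.2 matches Theorem 3.1. For larger $p$ we have $\Lambda=\log(ed/p)$, and the next theorem completes the proof that (2) is the optimal order.

**Theorem 3.3.** *For all $d$ and $N$ there is an orthonormal $F$ such that $\Phi$ embeds each set of $N$ points with probability at least $1-1/N$ whenever $M\ge C(\epsilon^{-2}p+\epsilon^{-1}p\log(ed/p))$.*

*Proof.* Put $Q=p\log(ed/p)$, $k=\lceil p\rceil$, and
$$\nu(y)=\inf\big\{|g|_\psi+\|h\|/\sqrt Q:\ y=g+h\big\}.$$
Draw $F$ uniformly from $SO(d)$. A function of $F$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $e^{-cds^2}$ [24]. We use this twice.

First, for a unit vector $v$, the function $\nu(Av)$ is $\sqrt{d/Q}$-Lipschitz, and its mean is at most $3$ by (4). Take a $1/2$-net of the unit sphere on each support of size $k$. These nets have at most $e^{CQ}$ points in total, so with probability at least $3/4$ we have $\nu(Av)\le C$ for all $k$-sparse unit $v$. Sorting a vector of $K_p$ by magnitude and cutting it into blocks of length $k$ writes it as a sum of $k$-sparse vectors whose norms total at most $2$. Hence $\nu(Av)\le C$ on $K_p$.

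Second, the Frobenius norm of a given $k\times k$ submatrix of $A$ is $\sqrt d$-Lipschitz and has mean at most $k$. There are at most $d^{2k}\le e^{2k^2}$ such submatrices. With probability at least $3/4$, all of them have squared norm at most $Ck^2$.

Fix an $F$ with both properties. For $v\in W$ let $\sigma_i^2=\sum_jA_{ij}^2v_j^2$. On any $k$ rows, the $k$ largest column energies sum to at most $Ck^2$, so each other column energy is at most $Ck$. The sum of $\sigma_i^2$ over these rows is therefore at most $Ck^2/p+Ck\le Ck$. In particular, all but the $k$ largest $\sigma_i$ are at most $C$. Putting those $k$ coordinates of $ARv$ in $h$ and applying (4) to the rest gives $E\nu(ARv)\le C$.

Let $w$ be a unit vector. By Proposition 3.2, except with probability $N^{-4}$,
$$y=ARw=g+h,\qquad |g|_\psi\le C,\qquad\|h\|^2\le CQ.$$
The numbers $f_i=y_i^2\mathbf 1\{|h_i|\le|g_i|\}$ are at most $4g_i^2$, so (5) applies with $b=1$ and $\lambda=4p$. Moreover $0\le y_i^2-f_i\le4h_i^2$. Hence
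$$\big|\|\Phi w\|^2-1\big|\le C\big(\sqrt{p/M}+Q/M\big)\le\epsilon$$
except with probability $3N^{-4}$. A union bound finishes the proof. $\square$

The same tools give a compressed sensing result in which no random signs are used.

**Theorem 3.4.** *Let $F$ be the Paley transform, let $k\le d^{1/4}$ be a positive integer, and let $M\ge C\epsilon^{-2}k\log d$. With probability at least $1-1/d$, every $k$-sparse unit vector $v$ satisfies $\big|\frac dM\|DFv\|^2-1\big|\le\epsilon$.*

*Proof.* Put $\lambda=5kL$, $\tau=\sqrt{M/(kL)}$ and $\alpha=1/\log\tau$. By (6), $|Av|_4^4\le12$ on $K_k$. Proposition 3.4 with $r=2$ gives, except with probability $d^{-2}$,
$$\sup_{v\in K_k}[Av]_\lambda^2\le\lceil\lambda\rceil\tau+C(kL\log\tau+M/\tau)\le C\sqrt{kLM}.$$
Take a $1/4$-net of the unit sphere on each support of size $k$, with at most $(9d)^k\le e^{2kL}$ points in total. By Proposition 3.5, the error at every net point is at most $C\sqrt{kL/M}$, except with probability $3d^{-3}$. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. $\square$

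For this transform, Theorem 3.4 removes the factor $\log k$ from the bound of [7] and matches the row count of a Gaussian matrix, including the dependence on $\epsilon$.

## 4. COMPARISON WITH THE CLASSICAL TRANSFORMS

The differences at issue concern worst-case point sets, so we compare the transforms analytically rather than by simulation. The test vector below is the familiar one whose spectrum is concentrated.

**Proposition 4.1.** *Let $F$ be the DFT, the DCT-II or the WHT, and let $0<\delta\le1/d$. If $\Phi$ embeds each set of at most $N$ points with probability at least $1-\delta$, then $M\ge c\min\{d,\ \epsilon^{-2}p\log(1/\delta)\}$.*

*Proof.* Let $k\in(p/4,p/2]$ be a power of two. We may assume $M<d/20$, so that $M\ge k$ by (3). Let $z$ equal $k^{-1/2}$ on the first $k$ coordinates and vanish elsewhere, and put $f_i=|(Az)_i|^2\le2k$.

There is a set $T$ of at least $d/(6k)$ rows on which $f_i\ge k/4$. For the WHT, take the rows that are constant on the support of $z$. For the DFT and DCT, take the frequencies $0\le i\le d/(6k)$. Embedding the origin and all sign changes of $z$ requires $|\sum_{i\in\Omega}f_i-M|\le\epsilon M$.

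For an integer $1\le s\le M/k$, split $T$ into $s$ blocks of size at least $|T|/(2s)$, and resample $\Omega$ independently on $T$. In each block, the change in $\sum_\Omega f_i$ is symmetric. Its variance satisfies $\sigma^2\ge ckM/s\ge ck^2$, and its fourth moment is at most $3\sigma^4+4k^2\sigma^2\le C\sigma^4$. By the Paley-Zygmund inequality, it exceeds $\sigma/2$ with probability at least an absolute constant $c_1$.

The total change therefore exceeds $c\sqrt{kMs}$ with probability at least $c_1^s$. If $c_1^s>2\delta$, this forces $2\epsilon M\ge c\sqrt{kMs}$, or $M\ge c\epsilon^{-2}ks$. Choose
$$s=\min\{\lfloor M/k\rfloor,\ \lfloor c_2\log(1/\delta)\rfloor\}$$
with $c_2$ small. The first value is impossible for $\epsilon\le\epsilon_0$, and the second gives the claim. $\square$

With $\delta=1/N$, this meets the upper bound for all flat transforms recalled in Section 2. At the confidence level used in [1], the three customary transforms are thus the worst flat choices, up to constants. The table compares dimensions at that confidence for $d\le N\le\exp(\log^2d)$, with each entry capped at $d$.

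| Embedding | Order of $M$ |
|---|---|
| SRM, upper bound of [1] | $\epsilon^{-2}\log^3N$ |
| SRM with FFT, DCT or WHT (tight) | $\epsilon^{-2}\log^2N$ |
| SRM with Paley transform (best over all $F$) | $\epsilon^{-2}\log N+\epsilon^{-1}\log^2N/\log d$ |
| Dense random projection | $\epsilon^{-2}\log N$ |

## 5. CONCLUSIONS

This paper determines, up to absolute constants, the smallest dimension that an SRM can achieve with any choice of transform. Replacing the FFT by the Paley transform keeps the $\mathcal O(d\log d)$ running time, needs no extra randomness, and attains the optimum for $\log N\le d^{1/6}$. Any remaining gap to the JL dimension is inherent in the architecture (1).

Two limitations remain. For $\log N>d^{1/6}$, our optimal transform is not shown to be explicit, flat or fast. For $\log N$ much larger than $\log^2d$, the Paley transform is proved to attain the optimum with failure probability $1/d$ rather than $1/N$. We leave both for future work.

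## 6. REFERENCES

[1] T. T. Do, L. Gan, Y. Chen, N. Nguyen, and T. D. Tran, "Fast and efficient dimensionality reduction using structurally random matrices," *Proc. ICASSP*, 2009.

[2] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[3] N. Ailon and B. Chazelle, "Approximate nearest neighbors and the fast Johnson-Lindenstrauss transform," *Proc. STOC*, 2006.

[4] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *Proc. ICALP*, 2016.

[5] F. Krahmer and R. Ward, "New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[6] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *Proc. SODA*, 2016.

[7] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

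[8] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.

[9] N. Ailon and E. Liberty, "Fast dimension reduction using Rademacher series on dual BCH codes," *Discrete Comput. Geom.*, vol. 42, 2009.

[10] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith, "Fast and memory-optimal dimension reduction using Kac's walk," *Ann. Appl. Probab.*, vol. 32, 2022.

[11] R. Chiclana, "Randomly permuted orthogonal products and fast dimension reduction," arXiv:2608.18557, 2026.

[12] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," *Discrete Comput. Geom.*, vol. 52, 2014.

[13] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[14] H. Davenport and P. Erdős, "The distribution of quadratic and higher residues," *Publ. Math. Debrecen*, vol. 2, 1952.

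[15] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Structures Algorithms*, vol. 3, 1992.

[16] A. S. Bandeira, M. Fickus, D. G. Mixon, and J. Moreira, "Derandomizing restricted isometries via the Legendre symbol," *Constr. Approx.*, vol. 43, 2016.

[17] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[18] D. Kane, R. Meka, and J. Nelson, "Almost optimal explicit Johnson-Lindenstrauss families," *Proc. RANDOM*, 2011.

[19] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, 1933.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[21] M. Talagrand, "An isoperimetric theorem on the cube and the Kintchine-Kahane inequalities," *Proc. Amer. Math. Soc.*, vol. 104, 1988.

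[22] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge Univ. Press, 1997.

[23] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[24] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.
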